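\documentclass[12pt]{amsart}
\usepackage[text={500pt,650pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\II}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A short proof of strong replica symmetry]{A short proof of strong replica symmetry\\ in optimal Bayesian inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barbier and Panchenko showed that, in optimal Bayesian inference with a small amount of side information, all multioverlaps concentrate when the free energy does. We give a short direct proof for the same perturbed model, treating Ising and soft spins together. The proof compares two posteriors that differ by one observation, and it uses neither a limiting spin array nor the Aldous--Hoover representation. It also shows that three hypotheses of the original theorem can be dropped: concentration of the overlap, symmetry between spins, and factorisation of the prior.
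\end{abstract}
\maketitle

\section{Introduction}

Many problems of high-dimensional inference, from low-rank matrix estimation to decoding and community detection, can be read as disordered spin systems. The data are the quenched disorder and the posterior is the Gibbs measure. If the statistician knows the law that produced the data, the hidden signal behaves like one more sample from the posterior. This is the Nishimori identity \cite{Nishimori}, and it is the reason to expect replica symmetry at every noise level.

For the overlap of two replicas the mechanism is well understood: a vanishing amount of Gaussian side information turns concentration of the free energy into concentration of the overlap \cite{Macris,Barbier}. On sparse graphs more is needed. Cavity computations there involve the whole empirical distribution of the posterior marginals, whose moments are the Gibbs averages of the \emph{multioverlaps}. Barbier and Panchenko \cite{BP} proved that these concentrate too, once exponentially distributed side observations are added. Dominguez and Mourrat gave a finitary version by closely following the same arguments \cite[Appendix C]{DM}, and applied multioverlap concentration to the sparse stochastic block model \cite{DM,DM2}. Related results hold for ferromagnets \cite{BCM} and for log-concave measures \cite{BPS}.

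The proof in \cite{BP} first establishes overlap concentration and a version of the Franz--de Sanctis identities \cite{FdS}. It then argues by contradiction, selecting perturbation parameters and subsequences along which the array of spins converges. The limit is described by the Aldous--Hoover theorem and reduced to a pure state. A decoupling lemma, analytic continuation and repeated differentiation complete the argument. To our knowledge this has remained the only route to the theorem. Panchenko \cite{Panchenko} has recently described all exchangeable arrays satisfying the Franz--de Sanctis identities for spin glasses, by an argument that also starts from the Aldous--Hoover representation.

In this note we replace that chain by three elementary steps.
\begin{enumerate}
\item Posterior means form a martingale in the number of observations. As this number is Poisson, one more observation barely moves them. This alone removes the thermal fluctuations of every multioverlap.
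\item For the same reason, the derivative of the free energy in the strength of a channel can be replaced, inside a covariance, by the site average of an explicit function $X_t$ of the posterior marginals. Since the derivative concentrates, the covariance is small.
\item A finite geometric sum shows that the functions $X_t$, together with the linear ones, generate all polynomials in the moments of a marginal. So the Gibbs average of a multioverlap is asymptotically uncorrelated with itself.
\end{enumerate}

Several ingredients come from earlier work. The martingale estimate is a variant of Montanari's pinning argument \cite{Montanari}; see also \cite{CKPZ}. Differentiating in the channel strength, the standard use of convexity, and the Poisson summation all appear in \cite{BP}, the last following \cite{FdS}. The function $X_t$, the constants $c_d$ below and the induction on the number of replicas also appear there, for the limiting array. What is new is to test the derivative of the free energy against the multioverlap itself at finite $N$. The martingale estimate makes this possible, and the rest of the proof then becomes linear algebra.

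\section{Setting and main result}

\subsection{Optimal Bayesian inference: base model}
Let $\Sigma=\{-1,1\}$ (Ising spins) or $\Sigma=[-1,1]$ (soft spins). For each $N$ we have known, possibly random, hyperparameters $\theta$, a signal $\sigma^*\sim P^*(\,\cdot\mid\theta)$ in $\Sigma^N$, and data $Y\sim P_{\rm out}(\,\cdot\mid\sigma^*,\theta)$. The Hamiltonian $\HH_N(\sigma)$ is the log-likelihood of $Y$, up to an additive term that does not depend on $\sigma$.

The model of \cite{BP} also includes Gaussian side observations, with strengths $\lambda_0$. They play no role here, so we count them as part of $Y$ and their Hamiltonian as part of $\HH_N$. Thus the base model may depend on $\lambda_0$.

\subsection{Perturbed model and multioverlap concentration}

\subsubsection*{Perturbed model}
We use exactly the exponential perturbation of \cite{BP}. It consists of a countable set $\II$ of channels, each with a rate function $u_I:\Sigma\to[1/2,3/2]$.
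\begin{itemize}
\item For Ising spins, $\II=\{1,2,\ldots\}$ and $u_I(x)=1+\lambda_Ix$, with $\lambda_I$ uniform on $[2^{-I-1},2^{-I}]$.
\item For soft spins, $\II$ is the set of tuples $I=(a_0,\ldots,a_{L-1})$ with $L\ge1$ and $a_p\in\{2^{-k}:k\ge1\}$. Given an injection $\iota:\II\to\{0,1,\ldots\}$,
\[
u_I(x)=1+\lambda_I\,2^{-\iota(I)-L}\sum_{p<L}a_px^p,\qquad \lambda_I\text{ uniform on }[1/2,1].
\]
\end{itemize}
The parameters $\lambda=(\lambda_0,(\lambda_I)_{I\in\II})$ are independent, and $\E_\lambda$ is the average over them. The symbols $\E$, $\Var$ and $\Cov$ refer to all other randomness, with $\lambda$ fixed.

Given $s_N>0$, take $\pi_I\sim{\rm Poiss}(s_N)$, uniform sites $i_{jI}\in\{1,\ldots,N\}$ and noises $\xi_{jI}\sim{\rm Exp}(1)$, independent of each other and of the base model. For each $j\le\pi_I$, channel $I$ reveals the site $i_{jI}$ and the number $y_{jI}=\xi_{jI}/u_I(\sigma^*_{i_{jI}})$. Let $W$ collect $\theta$, $Y$ and all these observations. The law of $\sigma^*$ given $W$ is
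\[
G_N(d\sigma)=\frac{1}{\mathcal Z_N}\exp\Big\{\HH_N(\sigma)+\sum_{I\in\II}\sum_{j\le\pi_I}\Big(\ln u_I(\sigma_{i_{jI}})-\xi_{jI}\frac{u_I(\sigma_{i_{jI}})-1}{u_I(\sigma^*_{i_{jI}})}\Big)\Big\}P^*(d\sigma\mid\theta).
\]
Almost surely the series converges uniformly in $\sigma$, because $\sum_I\sup|u_I-1|<\infty$. We write $\la\,\cdot\,\ra$ for the average over independent replicas $\sigma^1,\sigma^2,\ldots$ drawn from $G_N$. The Nishimori identity takes the form
\begin{equation}\label{Nishi}
\la g\ra=\E[g(\sigma^*)\mid W].
\end{equation}
The free entropy and its normalised variance are\footnote{The supremum is over the range from which $\lambda$ is drawn. For soft spins, the definition of $v_N$ in \cite{BP} prints this range as $\lambda_I\in[1,2]$, which we read as $[1/2,1]$.}
\[
F_N(\lambda):=\ln\mathcal Z_N,\qquad v_N:=\frac1N\sup_\lambda\Var F_N(\lambda).
\]

\subsubsection*{Main result}
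For $n\ge1$ and $k_1,\ldots,k_n\ge1$, the multioverlap is
\[
R^{(k_1,\ldots,k_n)}_{1,\ldots,n}:=\frac1N\sum_{j\le N}(\sigma_j^1)^{k_1}\cdots(\sigma_j^n)^{k_n}.
\]
We omit the superscript when all $k_\ell=1$.

\begin{theorem}[Multioverlap concentration]\label{main}
For Ising or soft spins, suppose that
\begin{equation}\label{hyp}
s_N\to+\infty\qquad\text{and}\qquad Nv_N/s_N^2\to0.
\end{equation}
Then every multioverlap $R=R^{(k_1,\ldots,k_n)}_{1,\ldots,n}$ satisfies
\[
\lim_{N\to+\infty}\E_\lambda\E\big\la(R-\E\la R\ra)^2\big\ra=0.
\]
\end{theorem}

This contains both main theorems of \cite{BP}, Theorems 2.2 and 2.6. There $s_N/\sqrt N\to+\infty$, so \eqref{hyp} holds in the usual case of bounded $v_N$. In general, \eqref{hyp} is the standing assumption of \cite{BP} that the free energy concentrates. It is not repeated in those two statements, but it is what makes the bound in \cite[Theorem 3.3]{BP} tend to zero.

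Some such assumption is necessary. Let $\sigma^*$ be uniform on $\{-1,1\}^N$ and $q\in(0,1)$. A fair coin $\theta$ decides whether each spin is revealed with probability $q$, or is observed after a sign flip of probability $(1-\sqrt q)/2$. The posterior is a product measure, and a vanishing perturbation changes each marginal by $o(1)$ on average. So $R_{1,2}\to q$ in both cases, while $R_{1,2,3,4}$ tends to $q$ in the first case and to $q^2$ in the second.

\subsection{Outline of the paper}
Section \ref{sec:proof} proves Theorem \ref{main}, following the three steps of the introduction. The base case of the final induction takes one line when the entries of $\sigma^*$ are independent, as they are in \cite[Section 3.1]{BP}. The Appendix serves only to remove this independence.

\section{Ising and soft spins: proof of Theorem \ref{main}}\label{sec:proof}

Fix $R=R^{(k_1,\ldots,k_n)}_{1,\ldots,n}$, and write $s=s_N$ and $F=F_N$. Constants $C$ depend at most on $n$. Let $\mu_j$ be the law of $\sigma_j$ under $G_N$, and write $\mu(g)=\int g\,d\mu$. Then
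\begin{equation}\label{deff}
f:=\la R\ra=\frac1N\sum_{j\le N}\prod_{\ell\le n}\mu_j(x^{k_\ell}),\qquad
\E\big\la(R-\E\la R\ra)^2\big\ra=\E\big\la(R-\la R\ra)^2\big\ra+\Var f.
\end{equation}
We will show that both terms on the right vanish in the limit, on average over $\lambda$.

Let $\mathcal P=\{x\}$ for Ising spins. For soft spins, let $\mathcal P$ be the set of polynomials $L^{-1}\sum_{p<L}a_px^p$ with $a\in\II$. In both cases $|P|\le1$ for $P\in\mathcal P$, and every monomial on $\Sigma$ is a linear combination of $1$ and elements of $\mathcal P$. Moreover:
\begin{itemize}
\item[$(\star)$] For each $P\in\mathcal P$ there are arbitrarily small $\tau\in(0,1/2]$ for which some channel has rate $u=1+tP$, with $t$ uniform on $[\tau/2,\tau]$.
\end{itemize}
For Ising spins this is the definition. For soft spins take the channel $I=2^{-j}a$, for which $t=\lambda_I\tau$ with $\tau=L2^{-L-j-\iota(I)}\le2^{-j-1}$. We work with one such channel at a time and drop its index $I$.

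\subsection{One more observation}
Let $(i,y)$, with $y=\xi/u(\sigma_i^*)$, be observation number $\pi+1$ of this channel, the first one not revealed. The site $i$ and the noise $\xi$ are independent of $(\sigma^*,W)$. A subscript $+$ indicates that $(i,y)$ has been added to the data.

\begin{lemma}[Stability]\label{stab}
For every measurable $g:\Sigma^N\to[-1,1]$ we have $\E(\la g\ra_+-\la g\ra)^2\le Cs^{-1/2}$. In particular, $\E(f_+-f)^2\le Cs^{-1/2}$.
\end{lemma}

\begin{proof}
Let $M_r$ be the conditional expectation of $g(\sigma^*)$ given the first $r$ observations of this channel and all the data from other sources. This is a martingale bounded by $1$, so $\sum_r\E(M_{r+1}-M_r)^2\le1$. It is independent of $\pi$. By \eqref{Nishi} and Stirling's formula,
\[
\E(\la g\ra_+-\la g\ra)^2=\sum_{r\ge0}\PP(\pi=r)\,\E(M_{r+1}-M_r)^2\le\max_r\PP(\pi=r)\le Cs^{-1/2}.
\]
The second claim follows from \eqref{deff} and the inequality
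\begin{equation}\label{prod}
\Big|\prod_\ell b_\ell-\prod_\ell b'_\ell\Big|\le\sum_\ell|b_\ell-b'_\ell|\qquad\text{for } b_\ell,b_\ell'\in[-1,1].\qedhere
\end{equation}
\end{proof}

\subsection{Thermal fluctuations}

\begin{proposition}\label{thermal}
We have $\E\la(R-\la R\ra)^2\ra\to0$, uniformly in $\lambda$.
\end{proposition}

\begin{proof}
Write $\la g\,;g'\ra=\la gg'\ra-\la g\ra\la g'\ra$, and let $|g|\le1$. Since $\E[y\mid\sigma^*,W,i]=1/u(\sigma_i^*)$,
\[
\big\la g\,;1/u(\sigma_i)\big\ra=\E\big[(g(\sigma^*)-\la g\ra)\,y\mid W,i\big]=\E\big[(\la g\ra_+-\la g\ra)\,y\mid W,i\big].
\]
By Lemma \ref{stab} and $\E y^2\le8$, this has $L^1$ norm at most $Cs^{-1/4}$. Now $1/u=1-tP+t^2P^2/u$, so
\[
\frac1N\sum_{j\le N}\E\big|\la g\,;P(\sigma_j)\ra\big|=\E\big|\la g\,;P(\sigma_i)\ra\big|\le\frac{C}{\tau s^{1/4}}+2\tau.
\]
By $(\star)$ we may take $\tau$ arbitrarily small, so the left side tends to zero, uniformly in $g$ and $\lambda$. By linearity the same holds with any monomial in place of $P$. Finally, expanding the square and using \eqref{prod},
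\[
\E\big\la(R-\la R\ra)^2\big\ra\le\sum_{\ell\le n}\frac1{N^2}\sum_{j,j'\le N}\E\big|\big\la(\sigma_{j'})^{k_\ell};(\sigma_j)^{k_\ell}\big\ra\big|\to0.\qedhere
\]
\end{proof}

\subsection{Quenched fluctuations}
Consider $F$ as a function of $t$, with the signal, the noises and the other parameters fixed. Each observation of our channel contributes to the Hamiltonian a term
\begin{equation}\label{hprime}
h=\ln u(x)-\frac{\xi\,tP(x)}{u(x^*)},\qquad\text{with}\qquad
\partial_th=\frac{P(x)}{u(x)}-\frac{\xi P(x)}{u(x^*)^2}.
\end{equation}
Here $x$ and $x^*$ are the values of $\sigma$ and $\sigma^*$ at the observed site, and $\xi$ is the noise. Both $|\partial_th|$ and $|\partial_t^2h|$ are at most $16(1+\xi)$.

\begin{lemma}[Fluctuations of the derivative]\label{conv}
For each channel, $s^{-1}\E_\lambda\E|F'-\E F'|\to0$.
\end{lemma}

\begin{proof}
Let $S=16\sum_{j\le\pi}(1+\xi_j)$, so that $\E S=32s$. Then $|F'|\le S$. Also $F''\ge-S$, because $F''$ is a Gibbs variance plus the Gibbs average of the second derivative of the Hamiltonian.

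Take $0<\delta<\tau/2$. For $t\in J:=[\tau/2,\tau-\delta]$ put $D(t)=(F(t+\delta)-F(t))/\delta$. Then $D-F'\ge-\delta S$, and hence $|D-F'|\le D-F'+2\delta S$. Moreover,
\[
\int_J(D-F')\,dt=\frac1\delta\int_0^\delta\!\!\int_J\big(F'(t+r)-F'(t)\big)\,dt\,dr\le\frac1\delta\int_0^\delta2rS\,dr=\delta S.
\]
Thus $\int_J|D-F'|\,dt\le2\delta S$. By the definition of $v_N$, $\E|D-\E D|\le2\sqrt{Nv_N}/\delta$. Using $|F'|\le S$ on $[\tau-\delta,\tau]$, we obtain
\[
\frac1s\,\E_\lambda\E|F'-\E F'|\le\frac{2\sqrt{Nv_N}}{\delta s}+\frac{C\delta}{\tau}.
\]
Let $N\to+\infty$, using \eqref{hyp}, and then $\delta\to0$.
\end{proof}

For a bounded measurable function $\phi(\lambda,\mu)$ of the parameters and of a probability measure $\mu$ on $\Sigma$, define
\[
\overline\phi:=\frac1N\sum_{j\le N}\phi(\lambda,\mu_j),\qquad
\|\phi\|:=\limsup_{N\to+\infty}\E_\lambda\big|\Cov(f,\overline\phi)\big|.
\]
This is a seminorm, and $\|\phi\|\le\sup|\phi|$. Call $\phi$ \emph{null} if $\|\phi\|=0$. Null functions form a vector space, closed under uniform limits and under multiplication by bounded functions of $\lambda$. Our aim is to prove, for every $d\ge1$, the statement
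\begin{equation}\label{Hd}\tag{$\mathrm{H}_d$}
\mu(x^{p_1})\cdots\mu(x^{p_d})\ \text{ is null for all integers }p_1,\ldots,p_d\ge0.
\end{equation}
By \eqref{deff}, the case $d=n$, $p_\ell=k_\ell$ says exactly that $\E_\lambda\Var f\to0$.

Each channel supplies a null function. For $y\ge0$ set
\[
A=\mu(Pe^{-tPy}),\qquad B=\mu(Pu\,e^{-tPy}),\qquad Z=\mu(u\,e^{-tPy}),
\]
and let
\[
X_t(\mu):=\int_0^\infty\frac{AB}{Z}\,ye^{-y}\,dy.
\]
Since $|A|\le e^{ty}$ and $|B|\le Z$, we have $|X_t|\le4$.

\begin{proposition}\label{Xnull}
For each channel as in $(\star)$, the function $X_t$ is null.
\end{proposition}

\begin{proof}
The derivative $F'$ is the sum of $\la\partial_th\ra$ over the $\pi$ observations. Let $\eta=\la\partial_th\ra_+$ be the corresponding term for the extra observation $(i,y)$. The observations are exchangeable and $r\,\PP(\pi=r)=s\,\PP(\pi=r-1)$, so
\[
\E[fF']=s\,\E[f_+\eta],\qquad\E F'=s\,\E\eta.
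\]
Therefore $\Cov(f,\eta)=s^{-1}\Cov(f,F')-\E[(f_+-f)\eta]$. Since $|f|\le1$ and $\E\eta^2\le C$, Lemma \ref{stab} gives
\begin{equation}\label{covbound}
|\Cov(f,\eta)|\le s^{-1}\E|F'-\E F'|+Cs^{-1/4}.
\end{equation}

We now compute $\E[\eta\mid W,i]$. Put $\mu=\mu_i$ and $x^*=\sigma_i^*$, and let $x$ be the $i$th spin of a sample from $\la\,\cdot\,\ra_+$. By Bayes' formula, the law of $(x^*,y,x)$ given $(W,i)$ is
\[
\frac{u(x^*)e^{-u(x^*)y}\;u(x)e^{-u(x)y}}{\mu(ue^{-uy})}\,\mu(dx^*)\,dy\,\mu(dx).
\]
This is symmetric in $x$ and $x^*$, so the mean of $y$ given $x$ is $1/u(x)$. By \eqref{hprime}, $\partial_th=P(x)/u(x)-yP(x)/u(x^*)$, which therefore has the same mean as
\[
yP(x)-\frac{yP(x)}{u(x^*)}=t\,y\,\frac{P(x^*)}{u(x^*)}\,P(x).
\]
Integrating against the law above gives $\E[\eta\mid W,i]=tX_t(\mu_i)$. As $f$ is a function of $W$, it follows that $\Cov(f,\eta)=t\Cov(f,\overline{X_t})$. Since $t\ge\tau/2$, the claim follows from \eqref{covbound} and Lemma \ref{conv}.
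\end{proof}

\subsection{Magnetisation, $d=1$}\label{sec:magn}
By \eqref{Nishi}, the site average of $\mu_j(x^p)$ is the conditional expectation of $N^{-1}\sum_j(\sigma_j^*)^p$ given $W$. If the entries of $\sigma^*$ are independent, its variance is at most $1/N$, and $(\mathrm H_1)$ follows. The Appendix proves $(\mathrm H_1)$ for an arbitrary prior.

\subsection{Multioverlaps, $d\ge2$}
The last ingredient is deterministic.

\begin{lemma}[Expansion of $X_t$]\label{exp}
Let $d\ge2$ and $0<t\le t_d:=1/(2d+2)$. Then $X_t=Q_t+t^{d-2}T_t$, where:
\begin{enumerate}
\item[(i)] $Q_t(\mu)=\int q(t,x_1,\ldots,x_{d-1})\,d\mu^{\otimes(d-1)}$ for a continuous function $q$ on $[0,t_d]\times\Sigma^{d-1}$, and $Q_t=0$ if $d=2$;
\item[(ii)] $T_t(\mu)\to c_d\,\mu(P)^d$ uniformly in $\mu$ as $t\to0$, for a constant $c_d>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $1/Z=\sum_{r=0}^{d-3}(1-Z)^r+(1-Z)^{d-2}/Z$ gives the decomposition, with
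\begin{equation}\label{QT}
Q_t=\sum_{r=0}^{d-3}\int_0^\infty AB(1-Z)^r\,ye^{-y}\,dy,\qquad
T_t=\int_0^\infty\frac{AB}{Z}\Big(\frac{1-Z}{t}\Big)^{d-2}ye^{-y}\,dy.
\end{equation}
Each of $A$, $B$ and $1-Z$ is the $\mu$-average of a function continuous in $(t,x)$ and bounded by $3e^{t_dy}$. Each term of $Q_t$ has at most $d-1$ such factors, so (i) follows from Fubini's theorem and dominated convergence.

For fixed $y$ and $t\to0$ we have, uniformly in $\mu$,
\[
A\to\mu(P),\qquad B\to\mu(P),\qquad Z\to1,\qquad(1-Z)/t\to(y-1)\mu(P).
\]
Also $|1-Z|/t\le(1+y)e^{ty}$, so the integrand of $T_t$ is at most $(1+y)^{d-1}e^{-y/2}$ in absolute value. Dominated convergence gives the limit in (ii), with $c_d=\int_0^\infty(y-1)^{d-2}ye^{-y}\,dy$. The range $y\ge1$ contributes $((d-1)!+(d-2)!)/e\ge2/e$, and the range $y\le1$ contributes at least $-1/e$. Hence $c_d>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
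Let $d\ge2$ and assume $(\mathrm H_{d-1})$. Take $P\in\mathcal P$ and a channel as in $(\star)$ with $\tau\le t_d$. By the Weierstrass theorem, $q$ is a uniform limit of polynomials in $(t,x_1,\ldots,x_{d-1})$, so $Q_t$ is null. By Proposition \ref{Xnull} and $t\ge\tau/2$, the function $T_t=t^{2-d}(X_t-Q_t)$ is null as well. Hence
\[
c_d\,\|\mu(P)^d\|\le\sup_{0<t\le\tau}\sup_\mu\big|T_t(\mu)-c_d\,\mu(P)^d\big|.
\]
The left side does not depend on $\tau$, and the right side vanishes as $\tau\to0$. So $\mu(P)^d$ is null for every $P\in\mathcal P$.

For Ising spins, $\mu(x^p)$ is either $1$ or $\mu(x)$, and \eqref{Hd} follows. For soft spins, $(\sum_{p<L}a_p\mu(x^p))^d$ is a polynomial of degree $d$ in $a$, and it is null at every point of the grid $\{2^{-1},\ldots,2^{-d-1}\}^L$. By Lagrange interpolation, each of its coefficients is a linear combination of these values, and so is null. The coefficients are positive multiples of the products $\mu(x^{p_1})\cdots\mu(x^{p_d})$ with all $p_\ell<L$. As $L$ is arbitrary, \eqref{Hd} follows.

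By induction $(\mathrm H_n)$ holds, so $\E_\lambda\Var f\to0$. Together with \eqref{deff} and Proposition \ref{thermal}, this proves the theorem.
\end{proof}

\section*{Appendix}

Here we prove $(\mathrm H_1)$ with no assumption on the prior. This covers, in particular, priors that factorise only conditionally on a random $\theta$. Proposition \ref{Xnull} and Lemma \ref{exp} did not use $(\mathrm H_1)$.

\subsection*{Proof of $(\mathrm H_1)$ for soft spins}
When $d=2$ we have $Q_t=0$, so the induction step above gives $(\mathrm H_2)$ without using $(\mathrm H_1)$. Taking $p_2=0$ gives $(\mathrm H_1)$.

\subsection*{Proof of $(\mathrm H_1)$ for Ising spins}
Here $P(x)=x$, and $\mu$ is determined by its mean $m\in[-1,1]$. Primes now denote derivatives in $m$. Define the linear map
\[
\Pi\phi:=\phi-\tfrac12\big(\phi'(1)+\phi'(-1)\big)\,m.
\]
We will show that $\Pi m^d$ is null for every $d\ge0$. This suffices: for odd $d$ we have $\Pi m^d=m^d-d\,m$, so $d\,\|m\|=\|m^d\|\le1$, and letting $d\to+\infty$ gives $\|m\|=0$.

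First, the limit in Lemma \ref{exp}(ii) may be differentiated in $m$. The functions $A$, $B$, $Z$ and $(1-Z)/t$ are affine in $m$. Their derivatives therefore converge along with them, and are bounded by their suprema in absolute value on $[-1,1]$. Since $|B|\le Z$ and $e^{-ty}/2\le Z\le3e^{ty}/2$, we get $|(B/Z)'|\le6e^{2ty}$. So for $t\le t_d$ the derivative of the integrand of $T_t$ in \eqref{QT} is bounded by a constant, depending on $d$, times $(1+y)^{d-1}e^{-y/2}$. Dominated convergence then gives
\[
\Pi T_t\to c_d\,\Pi m^d\qquad\text{uniformly in $m$ as }t\to0.
\]
For $d=2$, the same bound allows us to differentiate $X_t$ under the integral.

Next, $\Pi X_t=X_t$. Indeed, $A'=\cosh(ty)$ and $B-Z=-(1-m)(1-t)e^{ty}$, while $A/Z=1/(1+t)$ at $m=1$. Writing $AB/Z=A+(A/Z)(B-Z)$, we find
\[
X_t'(1)=\int_0^\infty\Big(\cosh(ty)+\frac{1-t}{1+t}\,e^{ty}\Big)ye^{-y}\,dy=\frac{2}{(1-t^2)^2}.
\]
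This computation also holds for small negative $t$. Since $X_t(m)=X_{-t}(-m)$, we get $X_t'(-1)=-X_{-t}'(1)=-X_t'(1)$, as required.

We now repeat the induction. The functions $\Pi1=1$ and $\Pi m=0$ are null. Let $d\ge2$, suppose that $\Pi m^r$ is null for all $r<d$, and take a channel with $\tau\le t_d$. By Lemma \ref{exp}(i), $Q_t$ is a polynomial in $m$ of degree less than $d$ whose coefficients are bounded in $t$, so $\Pi Q_t$ is null. Hence $\Pi T_t=t^{2-d}(X_t-\Pi Q_t)$ is null. Letting $\tau\to0$ shows that $\Pi m^d$ is null. \qed

\end{document}
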